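# Subspace Clustering of Subspaces: Near-Optimal Fitting with Shared Subspaces of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace Clustering of Subspaces (SCoS) groups matrices whose column spaces consist of a part shared within a cluster and an individual part. We ask which of the two parts makes fitting this model hard, and we show that it is the individual one. If there are $R$ clusters and the individual parts have dimension at most $\Delta$, the SCoS residual can be minimized within a factor $1+\varepsilon$, on every input, at the cost of $f(R,\Delta,\varepsilon)$ runs of Generalized Canonical Correlation Analysis (GCCA). The running time is linear in the number of views and polynomial in the dimensions of the views, the shared subspaces, and the ambient space. Earlier approximation schemes for clustering flats, or for fitting subspaces to points, are exponential in the dimension of the flats or subspaces. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the dependence on each of $R$, $\Delta$, and $1/\varepsilon$ must be superpolynomial. The proof rests on a Ramsey-type theorem for subspaces whose constants do not depend on their dimension.

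**Keywords:** Subspace Clustering, Partially Common Subspaces, Generalized Canonical Correlation Analysis, Approximation Schemes, Ramsey Theory

## I. Introduction

In array processing, sensor networks, and hyperspectral imaging, a data sample is often a matrix whose information lies in its column space. Karakasis and Sidiropoulos [1] proposed clustering such samples, called views, under the model
$$X_k=[\,G_{r_k}\ \ H_k\,]\,Q_k',\qquad k=1,\dots,K.$$
Here $X_k\in\mathbb R^{N\times M_k}$, the basis $G_r\in\mathbb R^{N\times L_r}$ is shared by cluster $r$, the basis $H_k$ is individual to view $k$, and $Q_k'$ is invertible. With one cluster, the best fit is given by the MAXVAR formulation of GCCA [2], which is an eigenvalue problem. With several clusters, [1] uses alternating optimization, with no guarantee on the distance from the optimal cost.

The model has two kinds of dimension: the shared dimension $L_r$ and the individual dimension $M_k-L_{r_k}$. It is natural to ask which of them governs the difficulty of finding a good fit. In particular, can views of very large dimension be clustered near-optimally when each has only a few individual directions?

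The closest known results do not answer this question. Linear-time approximation schemes are classical for $k$-means [3]. For fitting several subspaces to points, the scheme of [4] has an exponent that grows with the dimension of the subspaces. The coreset methods of [5], [6] require bounded integer coordinates and are also exponential in that dimension, and exact fitting is W[1]-hard already for lines in the plane [7]. The clustering of flats around points was introduced in [8] and studied further in [9]. For the sum of squares, approximation schemes are available for lines [10] and for axis-parallel flats [11], [12], again with exponential dependence on the dimension of the flats. In SCoS, the $L$-dimensional subspaces that fit a view exactly form a manifold of dimension $L(M_k-L)$. Hence even a scheme of this kind for arbitrary flats would be exponential in $L$, as soon as there is one individual direction.

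In this paper, we remove the shared dimension from the exponent. First, we prove that every long list of candidate subspaces contains a sublist that can be replaced by one (possibly randomized) subspace, which fits every view almost as well as all but a few members of the sublist do. Second, we show that GCCA can be solved within a factor $1+\varepsilon$ from $O((\Delta+1)^3/\varepsilon^2)$ reweighted views, whatever $K$, $N$, and $L$ are. Third, we combine these facts into an approximation scheme that needs no assumption on noise, separation, or genericity. Finally, we show that its three parameters are all necessary. The function $f$ involves iterated Ramsey numbers, so the result classifies the complexity of SCoS and is not a practical replacement for the algorithms of [1].

**Notation:** $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_2$ is the spectral norm. Projectors are orthogonal. For a subspace $\mathbb X$, its projector is $P_{\mathbb X}$, and $Q_{\mathbb X}=I-P_{\mathbb X}$. For $\mathbb X_k=\mathrm{col}(X_k)$ we write $P_k$ and $Q_k$. We let $M=\max_kM_k$ and $[m]=\{1,\dots,m\}$. An $s$-set is a set with $s$ elements, and $B<B'$ means $\max B<\min B'$.

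## II. Preliminaries

In this section, we recall the measure of fit and derive two facts about long sequences of points.

### A. Residuals and the MAXVAR Formulation of GCCA

For a rank-$L$ projector $\Pi$ and a subspace $\mathbb X$ of dimension at least $L$, the *residual*
$$\psi(\mathbb X,\Pi):=\mathrm{tr}(Q_{\mathbb X}\Pi)=\|Q_{\mathbb X}\Pi\|^2$$
is the sum of the squared sines of the principal angles. It is related to the chordal distance by
$$\|P_{\mathbb X}-\Pi\|^2=\dim\mathbb X-L+2\psi(\mathbb X,\Pi).\tag{1}$$
A *mixture* is a convex combination of rank-$L$ projectors, and we extend $\psi$ to mixtures by the trace formula. Weighted GCCA minimizes $\sum_k\beta_k\psi(\mathbb X_k,\Pi)$. It is solved by the $L$ leading eigenvectors of $\sum_k\beta_kP_k$, and by linearity no mixture does better.

### B. Long Sequences of Points

We use the finite Ramsey theorem: given $\ell$, $s$, and a number of colors, there is an $m$ such that every coloring of the $\ell$-subsets of $[m]$ is constant on the $\ell$-subsets of some $s$-set. Our first lemma follows from the standard dichotomy between nearly equilateral and rapidly shrinking sequences (see, e.g., [13]).

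**Lemma 1.** *For every $s\ge4$ there is an $m$ with the following property. Let $x_1,\dots,x_m$ be points of a Euclidean space, with diameter $\delta$. Then there are an $s$-set $S\subseteq[m]$ and a probability vector $\xi\in\mathbb R^m$ such that, with $\bar x=\sum_j\xi_jx_j$:*

*(a) $\sum_{j\in S}\langle x_j-\bar x,u\rangle^2\le2\delta^2$ for every unit vector $u$;*

*(b) $\max_{j\in T}\|y-x_j\|^2\ge(1-8/\sqrt{|T|})\sum_j\xi_j\|y-x_j\|^2$ for every $y$ and every nonempty $T\subseteq S$.*

*Proof.* If $s$ of the points coincide, the claim is trivial. Otherwise, color each pair by $\lfloor17s^2\|x_i-x_j\|^2/\delta^2\rfloor$ and pass to a large monochromatic set. Either its squared distances agree within a factor $1+s^{-2}$, or its diameter is at most $\delta/4$. In the second case, repeat with the new diameter.

Suppose that the first case occurs within $s$ steps. Let $S$ be an $s$-subset of that set, let $\xi$ be uniform on $S$, and rescale so that the squared distances lie in $[2,2+2s^{-2}]$. The Gram matrix of the vectors $z_j=x_j-\bar x$, $j\in S$, is within $1/s$ of $I-\mathbf{11}^T/s$ in spectral norm. Hence $\sum_S\langle z_j,u\rangle^2\le2$, which gives (a), and $1-2/s\le\|z_j\|^2\le1$. Put $r=\|y-\bar x\|$ and $e=\mathrm{avg}_S\|y-x_j\|^2\ge r^2+1/2$. Then
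$$\mathrm{avg}_T\|y-x_j\|^2\ge e-2r\sqrt{2/|T|}-2/s\ge(1-6/\sqrt{|T|})\,e.$$

Otherwise, we have $s$ nested sets whose diameters are positive and shrink by a factor of at least $4$. Concentrate $\xi$ on a point $\bar x$ of the last set. Form $S$ by choosing from each set a point whose distance from $\bar x$ is at least half the diameter of that set. These distances shrink by a factor of at least $2$, which gives (a). With $r=\|y-\bar x\|$, some point indexed by $T$ is at distance at least $2r$, or at most $2^{2-|T|}r$, from $\bar x$. The triangle inequality gives (b). ∎

The second lemma relies on a theorem of Pór.

**Proposition 1** ([14, Theorem 1.3]). *Given $q>1$, $d>1$, and $n$, every sufficiently long sequence in $\mathbb R^d$, any $d$ terms of which are linearly independent, has a subsequence of length $n$ with the following property. After an invertible linear map, all coordinates are positive, and for any two coordinates, one of their two ratios grows by a factor larger than $q$ at every step.*

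**Lemma 2.** *Let $D\ge1$ and $t_0=\binom{D+1}2+1$. For every $s$ there is an $m$ such that any $x_1,\dots,x_m\in\mathbb R^D$ admit an $s$-set $S$ and a point $\bar x$ with the following property. For every $t_0$-set $T\subseteq S$, we can write $\bar x=\sum_{j\in T}c_jx_j$ with $\sum_jc_j=1$ and $\sum_j|c_j|\le3$.*

*Proof.* The conclusion is preserved under limits, so we may assume general position. Apply Proposition 1 to the vectors $(1,x_j)$ with $q=4D^2$. The new coordinates $\varphi_0,\dots,\varphi_D$ form a basis of the affine functions.

Let $\ell=\sum_ia_i\varphi_i$. Two nonzero terms of this sum are within a factor $2D$ of each other, in absolute value, at no more than one index of the subsequence. Thus, at all but $t_0-1$ indices,
$$\tfrac12\max_i|a_i|\varphi_i(x_j)\le|\ell(x_j)|\le\tfrac32\max_i|a_i|\varphi_i(x_j).\tag{2}$$
Write $1=\sum_ie_i\varphi_i$. By (2) and the pigeonhole principle, there are an index $i_0$ and an $s$-set $S$ on which $|e_{i_0}|\varphi_{i_0}(x_j)\ge2/3$. Define $\bar x$ by $\varphi_i(\bar x)=0$ for $i\ne i_0$, so that $\varphi_{i_0}(\bar x)=1/e_{i_0}$. Every $t_0$-set $T\subseteq S$ contains an index where (2) holds, so
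$$|\ell(\bar x)|=|a_{i_0}/e_{i_0}|\le3\max_{j\in T}|\ell(x_j)|$$
for every affine $\ell$. The Hahn–Banach theorem gives coefficients with $\sum|c_j|\le3$ and $\ell(\bar x)=\sum_Tc_j\ell(x_j)$ for all affine $\ell$. ∎

## III. Theory

In this section, we state the main result, show that its parameters are necessary, and prove the structural theorem on which it rests.

### A. Problem Formulation and Main Result

We are given the views, dimensions $L_1,\dots,L_R\le M$, and a bound $\Delta$ on the individual dimension. View $k$ may join cluster $r$ if $0\le M_k-L_r\le\Delta$, and we assume that every view may join some cluster. Given $\alpha_{kr}\ge0$ and $\beta_{kr}>0$, put
$$c_{kr}(\Pi)=\alpha_{kr}+\beta_{kr}\,\psi(\mathbb X_k,\Pi)$$
if view $k$ may join cluster $r$, and $c_{kr}=\infty$ otherwise. For a tuple $\boldsymbol\Pi=(\Pi_1,\dots,\Pi_R)$ of projectors of ranks $L_1,\dots,L_R$, let
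$$c_k(\boldsymbol\Pi)=\min_rc_{kr}(\Pi_r),\qquad F(\boldsymbol\Pi)=\sum_kc_k(\boldsymbol\Pi),\qquad F^*=\min F.$$

This covers both criteria of [1]. By (1), the choice $\alpha_{kr}=(M_k-L_r)/2$, $\beta_{kr}=1$ gives the tensor fitting cost $f_{\mathcal P}$, with each view assigned to one cluster. The choice $\alpha_{kr}=0$, $\beta_{kr}=1/(KL_r)$ gives the mean residual $\bar\phi$. The latter is the more demanding one to approximate, because it vanishes on noiseless data.

We count operations on real numbers, and we treat eigenvalue and singular value decompositions as exact at their usual cost.

**Theorem 1.** *There are a computable function $f$ and a randomized algorithm that, for every input and every $\varepsilon>0$, uses at most*
$$f(R,\Delta,\varepsilon)\,(KN^2M+N^3)$$
*operations and, with probability at least $3/4$, returns $\boldsymbol\Pi$ with $F(\boldsymbol\Pi)\le(1+\varepsilon)F^*$.*

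The proof is completed in Section IV. The second factor is the cost of solving one GCCA problem directly. For noiseless data, applying the theorem to $\bar\phi$ gives an exact fit of the model, however much the shared subspaces overlap. By taking orthogonal complements, the theorem also covers views that lie near larger unknown subspaces, with $0\le L_r-M_k\le\Delta$ and residual $\|(I-\Pi_r)P_k\|^2$, with $N$ in place of $M$ in the running time.

### B. Necessity of the Three Parameters

Parts (i) and (ii) below are analogues of the hardness results for flats in [9].

**Proposition 2.** *Consider the criterion $\bar\phi$ and rational views.*

*(i) For $\Delta=1$ and unrestricted $R$, deciding whether $F^*=0$ is NP-hard.*

*(ii) For $R=2$ and unrestricted $\Delta$, deciding whether $F^*=0$ is NP-hard.*

*(iii) For $R=2$ and $\Delta=0$, approximating $F^*$ within a factor $1+1/(KN)$ is NP-hard.*

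*Proof.* (i) Take $L_r=1$ and one view $\mathrm{span}(e_u,e_v)$ for each edge $uv$ of a graph. A line contained in two views is a coordinate axis, and a line contained in only one may be replaced by an axis. Thus $F^*=0$ exactly when the graph has a vertex cover of size at most $R$.

(ii) Let $b_1,\dots,b_N$ be positive integers forming an instance of PARTITION, and let $B=4\sum_ib_i$. Let $a_1,\dots,a_{2N}$ be the distinct numbers $B^i\pm b_i$, shifted to have mean zero. An $N$-subset has sum zero exactly when it takes one number from each pair and the corresponding signed sum of the $b_i$ is zero.

Take $L_1=L_2=1$ and $\mathbb X_k=(1,a_k,\dots,a_k^{N-2},a_k^N)^\perp$. Identify a nonzero vector with a polynomial of degree at most $N$ that has no term of degree $N-1$. The vector lies in $\mathbb X_k$ when $a_k$ is a root. It therefore lies in at most $N$ views, and $N$ given views share a line exactly when their $a_k$ sum to zero. Hence $F^*=0$ exactly when the instance is solvable.

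(iii) Choosing two binary centers that minimize the total Hamming distance from $x_1,\dots,x_K\in\{0,1\}^L$ to the nearer center is NP-hard [15]. Let $N=2L$, $L_1=L_2=L$, and $P_k=\mathrm{diag}(x_k,\mathbf 1-x_k)$. GCCA on any cluster is solved by the coordinatewise majority. Thus $KLF^*$ equals the optimal Hamming cost, an integer not exceeding $KL$, and the stated accuracy determines it. ∎

### C. A Common Center for Chains of Matrices

We now prove a linear statement about $n\times p$ matrices, with constants that depend on neither $n$ nor $p$.

**Definition 1.** For $d\ge1$, let $\mathcal A_d$ be the set of matrices $A$ with $n$ columns such that $\|A\|_2\le1$ and $A^TA$ has at most $d$ eigenvalues below $1/2$.

**Proposition 3.** *For every $d$ there are $h$ and $C$ such that, for all $\ell$ and $s$, there is an $m$ with the following property. Attach a matrix $Z_B\in\mathbb R^{n\times p}$ to every $\ell$-set $B\subseteq[m]$. Then there are an $s$-set $S$ and a matrix $\bar Z$ such that*
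$$\|A(\bar Z-\mu)\|^2\le C\ \mathrm{avg}_i\|A(Z_{B_i}-\mu)\|^2,\qquad\mu=\mathrm{avg}_iZ_{B_i},$$
*for every chain $B_1<\dots<B_h$ of $\ell$-subsets of $S$ and every $A\in\mathcal A_d$.*

To handle all $A$ at once, we use a regularization borrowed from ridge leverage scores [16]. Fix $\eta>0$. For a finite list $\mathcal Z$ of matrices with mean $\mu$, define
$$\Sigma=\sum_{Z\in\mathcal Z}(Z-\mu)(Z-\mu)^T,\qquad\theta^2=\eta+\sum_{i>d}\lambda_i(\Sigma),\qquad\Omega=\Sigma+\theta^2I,$$
with eigenvalues in decreasing order. Let $\mathbb W$ be the span of the $\min(d,n)$ leading eigenvectors of $\Sigma$. For a matrix or vector $E$ with $n$ rows, put $\|E\|_{\mathcal Z}=\|\Omega^{-1/2}E\|$. In the eigenbasis of $\Sigma$, one reads off
$$\|E\|_{\mathcal Z}\le\|E\|/\theta,\qquad\|Q_{\mathbb W}E\|\le\sqrt2\,\theta\|E\|_{\mathcal Z},\tag{3}$$
$$\sum_{Z\in\mathcal Z}\|Z-\mu\|_{\mathcal Z}^2=\mathrm{tr}(\Sigma\Omega^{-1})\le d+1.\tag{4}$$
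For $A\in\mathcal A_d$, we have $\mathrm{tr}(A\Sigma A^T)\ge(\theta^2-\eta)/2$ and $\|A\Omega A^T\|_2\le\mathrm{tr}(A\Sigma A^T)+\theta^2$. Therefore
$$\|AE\|^2\le\big(3\,\mathrm{tr}(A\Sigma A^T)+\eta\big)\|E\|_{\mathcal Z}^2.\tag{5}$$
Enlarging the list increases $\Sigma$ in the semidefinite order, and hence decreases $\|\cdot\|_{\mathcal Z}$. We call a matrix $Z$ *$c$-central* for $\mathcal Z$ if $\|Z-\mu\|_{\mathcal Z}\le c$.

**Lemma 3.** *If every $d+2$ lists of a finite family, repetitions allowed, have a common $c$-central matrix, then the whole family has a common $3(d+1)c$-central matrix.*

*Proof.* Index the lists by $u$, and let list $0$ have the least $\theta$. Let $U$ be an orthonormal basis of $\mathbb W_0$, with $d'\le d$ columns. If $Z$ is $c$-central for lists $0$ and $u$, then by (3) the matrix $\mu_0+UU^T(Z-\mu_0)$ is $3c$-central for list $u$. Hence any $d+1$ of the inequalities
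$$\|A_uY-B_u\|\le3c,\qquad A_u=\Omega_u^{-1/2}U,\quad B_u=\Omega_u^{-1/2}(\mu_u-\mu_0),$$
have a common solution $Y$.

Among all rows $v^TA_u$ with $\|v\|\le1$, choose $a_l^T=v_l^TA_{u_l}$, $l\in[d']$, with the largest absolute determinant. This determinant is nonzero. By Cramer's rule, every such row has coefficients in $[-1,1]$ in the chosen basis, so $A_u=\sum_lw_{ul}a_l^T$ with $\|w_{ul}\|\le1$. Define $Y$ by $a_l^TY=v_l^TB_{u_l}$. If $Y'$ solves the inequalities $u,u_1,\dots,u_{d'}$, then $\|a_l^T(Y-Y')\|\le3c$ for each $l$. It follows that $\|A_uY-B_u\|\le3(d+1)c$, so $\mu_0+UY$ is the required matrix. ∎

Put $D=2d+1$, $t_0=\binom{D+1}2+1$, and $h=(d+2)t_0$. A sequence of length $h$ consists of $d+2$ consecutive *segments* of length $t_0$.

**Lemma 4.** *There are $m_0$ and $c$, depending only on $d$, such that every sequence $Z_1,\dots,Z_{m_0}$ has a subsequence of length $h$ whose segments have a common $c$-central matrix.*

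*Proof.* Take $m_0$ from Lemma 2 with $s=h$. Implied constants depend only on $d$. For a $t_0$-set $T$, the subscript $T$ refers to the list $(Z_j)_{j\in T}$.

*Reducing the columns.* For an $h$-set $S$, stack the matrices $\Omega_T^{-1/2}\mu_T$ over the segments $T$ of $S$. Let $E_S$ be the least squares residual of this stack against the stack of the $\Omega_T^{-1/2}$. Then, for every $\omega\in\mathbb R^p$,
$$\|E_S\|^2=\min_Z\sum_T\|Z-\mu_T\|_T^2,\qquad\|E_S\omega\|^2=\min_z\sum_T\|z-\mu_T\omega\|_T^2.$$
If $\omega$ is standard Gaussian and $\|E\|=1$, then $\mathbb E\|E\omega\|^2=1$ and $\mathbb Ee^{-\lambda\|E\omega\|^2}\le(1+2\lambda)^{-1/2}$. The second bound gives $\Pr(\|E\omega\|\le\delta)\le\sqrt e\,\delta$. By (4) and a union bound over $O(1)$ matrices, we can fix $\omega$ such that, with $z_j=Z_j\omega$,
$$\|E_S\|=O(\|E_S\omega\|)\ \text{ for all }S,\qquad\|z_j-\mu_T\omega\|_T=O(1)\ \text{ for all }T\text{ and }j\in T.$$

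*Reducing the rows.* The span $\mathbb V$ of all the $z_j$ and all the $\mathbb W_T$ has dimension $O(1)$. It contains the $O(1)$ subspaces
$$\mathbb V_{TT'}=\mathbb W_T+\mathbb W_{T'}+\mathrm{span}\big((\mu_T-\mu_{T'})\omega\big),$$
each of dimension at most $D$. There is a linear map $\Phi:\mathbb V\to\mathbb R^D$ with $\|\Phi\|_2=O(1)$ and $\|\Phi v\|\ge\|v\|$ on every $\mathbb V_{TT'}$. Indeed, a scaled Gaussian map works with positive probability, because its least singular value on such a subspace has a law that depends only on the dimensions and has no atom at zero.

Apply Lemma 2 to the points $\Phi z_j$. We obtain an $h$-set $S$ and, for each of its segments $T$, an affine combination $y_T$ of $(z_j)_{j\in T}$, such that $\Phi y_T$ is the same for all segments. The coefficients have absolute sum at most $3$, so $\|y_T-\mu_T\omega\|_T=O(1)$.

Let $T'$ be the segment with the least $\theta$. By (3), we can write $y_T-y_{T'}=v+e$ with $v\in\mathbb V_{TT'}$, $e\in\mathbb V$, and $\|e\|=O(\theta_T)$. Since $\Phi v=-\Phi e$, also $\|v\|=O(\theta_T)$. Using (3) again, $\|y_{T'}-\mu_T\omega\|_T=O(1)$ for every segment $T$. Hence $\|E_S\omega\|=O(1)$, and so $\|E_S\|=O(1)$. ∎

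*Proof of Proposition 3.* We may assume $s\ge m_0\ell$. A chain of $h$ sets is determined by its union, and it determines a list of $h$ matrices. Call the chain *good* if the segments of this list have a common $c$-central matrix. Ramsey's theorem gives an $s$-set $S$ in which all chains are good or none is. Applying Lemma 4 to $m_0$ consecutive $\ell$-subsets of $S$ shows that all are good.

Take any $d+2$ chains in $S$. For $u=1,\dots,d+2$, choose among the chains not yet used the one whose $u$-th segment ends first, and select that segment. The selected segments follow one another, so they form a good chain and have a common $c$-central matrix. By (4) and the monotonicity of the norms, this matrix is $(c+\sqrt{d+1})$-central for each of the $d+2$ original chains.

Lemma 3 now gives a matrix $\bar Z$ that is $c'$-central for all chains in $S$, where $c'$ depends only on $d$. By (5), the claim holds with $C=3hc'^2$, up to an additive term $c'^2\eta$. Finally, let $\eta\to0$. There are finitely many choices of $S$, and the case $A=I$ shows that $\bar Z$ stays bounded, so we can pass to a limit. ∎

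### D. Replacing Many Subspaces by One

We can now prove the structural result. We refer to the set $S$ below as a *committee*. It is essential that $t$ does not depend on $s$.

**Theorem 2.** *For all $\Delta$ and $\varepsilon>0$ there is a $t$ such that, for every $s$, there is an $m$ with the following property. For any $N$ and $L$, and any rank-$L$ projectors $\Pi_1,\dots,\Pi_m$ on $\mathbb R^N$, there are an $s$-set $S$ and a mixture $\bar\Pi$ such that*
$$\psi(\mathbb X,\bar\Pi)\le(1+\varepsilon)\max_{j\in T}\psi(\mathbb X,\Pi_j)$$
*for every $t$-set $T\subseteq S$ and every subspace $\mathbb X$ with $L\le\dim\mathbb X\le L+\Delta$.*

*Proof.* Assume $L<N$ and $\varepsilon\le1/8$. It suffices to obtain the factor $1+O(\varepsilon)$. The conclusion for one value of $t$ implies it for all larger values, so the two cases below may use different values. All subspaces $\mathbb X$ have dimension between $L$ and $L+\Delta$, and we write $\rho^2=\max_{j\in T}\psi(\mathbb X,\Pi_j)$.

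Let $b=\lceil16(\Delta+1)^2/\varepsilon^2\rceil$, and let $t_1$ be the number $m$ of Lemma 1 for $s=b$. Call a $t_1$-set $T$ *tight* if $\rho\le\varepsilon$ for some $\mathbb X$. By Ramsey's theorem, we may pass to an index set, as large as we wish, in which either no $t_1$-set is tight or all are.

*Case 1: no set is tight.* Apply Lemma 1 to the projectors, and let $\bar\Pi=\sum_j\xi_j\Pi_j$. Put $\gamma=\varepsilon^3/(\Delta+1)$, and choose $t\ge t_1$ with $1-8/\sqrt t\ge1/(1+\gamma)$. Lemma 1(b) with $y=P_{\mathbb X}$, together with (1), gives
$$\psi(\mathbb X,\bar\Pi)\le\rho^2+\gamma(\Delta/2+\rho^2).$$
Since $\rho>\varepsilon$, this is at most $(1+\varepsilon)\rho^2$.

*Case 2: all sets are tight.* The subspaces need not be close to each other, since a space of dimension $L+1$ contains many well-separated hyperplanes. We first show that their averages lie in a common affine chart, and then apply Proposition 3 in that chart.

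*Step 1: the averages have $L$ eigenvalues near one.* By (1), the projectors have squared diameter at most $4(\Delta+1)$. Write $\Pi_B=\mathrm{avg}_{j\in B}\Pi_j$. By Lemma 1(a) and the Cauchy–Schwarz inequality, we may pass to a large subset and find a mixture $\Theta$ such that
$$\|\Pi_B-\Theta\|\le\sqrt{8(\Delta+1)/b}\le\varepsilon\qquad\text{for every }b\text{-set }B.\tag{6}$$

Take one tight set $T_1$ in this subset, with witness $\mathbb X$. For $j\in T_1$, choose an $L$-dimensional subspace of $\mathbb X$ that contains $\mathrm{col}(P_{\mathbb X}\Pi_j)$. Its projector has the form $P_{\mathbb X}-H_jH_j^T$, where $H_j$ has $\dim\mathbb X-L\le\Delta$ orthonormal columns. Its squared distance from $\Pi_j$ is $2\psi(\mathbb X,\Pi_j)\le2\varepsilon^2$.

The matrices $H_j$ have squared diameter at most $4\Delta$. Applying Lemma 1(a) to them, and summing over the columns, gives a $b$-set $B\subseteq T_1$ and a matrix $\bar H$ with
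$$\sum_{j\in B}\|(H_j-\bar H)^Tu\|^2\le8\Delta^2\qquad\text{for every unit }u\in\mathbb R^N.$$
The subspace $\mathbb X\cap\ker\bar H^T$ has dimension at least $L$, and its unit vectors satisfy
$$u^T\Pi_Bu\ge1-8\Delta^2/b-\sqrt2\,\varepsilon\ge1-2\varepsilon.$$
By (6), the $L$ largest eigenvalues of $\Theta$ are at least $1-3\varepsilon$.

*Step 2: the chart.* Let $Y$ hold the $L$ leading eigenvectors of $\Theta$, and let $Y_\perp$ hold the others. Put $\kappa=(1-4\varepsilon)^{-1}\le2$. For every $b$-set $B$, (6) gives $Y^T\Pi_BY\succeq\kappa^{-1}I$. Define
$$Z_B=Y_\perp^T\Pi_BY(Y^T\Pi_BY)^{-1},\qquad G(Z)=Y+Y_\perp Z.$$
Since $Y_\perp^T\Theta Y=0$, we have $\|Z_B\|\le\kappa\varepsilon\le1$. Also $G(Z_B)=\Pi_BY(Y^T\Pi_BY)^{-1}$, so for every $\mathbb X$ and $T$,
$$\|Q_{\mathbb X}G(Z_B)\|\le\kappa\|Q_{\mathbb X}\Pi_B\|\le\kappa\rho\qquad\text{whenever }B\subseteq T.\tag{7}$$

*Step 3: averaging over scales.* We remove the constant $C$ of Proposition 3 by splitting a variance over many scales, in the manner of [17]. Take $h$ and $C$ for $d=2\Delta+18$, and put $J=\lceil C/\varepsilon^2\rceil$ and $t=bh^J$. For a set $B$ of size $bh^i$, define $Z_B$ as the average of the matrices attached to its $h^i$ consecutive pieces of size $b$.

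Apply Proposition 3 successively with $\ell=b,bh,\dots,bh^{J-1}$, shrinking the index set each time. This gives an $s$-set $S$ and matrices $\bar Z_0,\dots,\bar Z_{J-1}$. Let $\bar Z$ be their average.

Fix a $t$-set $T\subseteq S$ and $A\in\mathcal A_d$. Split $T$ repeatedly into $h$ consecutive equal parts, which gives a tree whose leaves are $b$-sets. Let $v_i$ be the mean of $\|A(Z_B-Z_{B'})\|^2$ over the nodes $B$ of size $bh^i$, where $B'$ is the parent of $B$. The law of total variance gives
$$\sum_{i<J}v_i=v:=\mathrm{avg}_{\text{leaves }B}\|A(Z_B-Z_T)\|^2.$$
The children of each node form a chain. Averaging Proposition 3 over the parents at one level, and using convexity, gives $\|A(\bar Z_i-Z_T)\|^2\le Cv_i$. Hence
$$\|A(\bar Z-Z_T)\|^2\le Cv/J\le\varepsilon^2v.\tag{8}$$

*Step 4: the residual.* Fix $\mathbb X$. If $\rho\ge1$, take $A=I$, for which $v\le1\le\rho^2$.

If $\rho<1$, take $A=Q_{\mathbb X}Y_\perp$. By (7), $\|Q_{\mathbb X}Y\|\le\kappa\rho+1\le3$, so
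$$\mathrm{tr}(I-A^TA)=\dim\mathbb X-L+\|Q_{\mathbb X}Y\|^2\le\Delta+9.$$
Thus $A\in\mathcal A_d$. Here $v$ is the variance of the matrices $Q_{\mathbb X}G(Z_B)$ over the leaves, so $v\le\kappa^2\rho^2$.

In both situations, (8) gives $\|Q_{\mathbb X}Y_\perp(\bar Z-Z_T)\|\le\varepsilon\kappa\rho$, while (7) and convexity give $\|Q_{\mathbb X}G(Z_T)\|\le\kappa\rho$. Let $\bar\Pi$ be the projector onto the column space of $G=G(\bar Z)$. Since $G^TG\succeq I$, it has rank $L$ and satisfies $\bar\Pi\preceq GG^T$. Therefore
$$\psi(\mathbb X,\bar\Pi)\le\|Q_{\mathbb X}G\|^2\le(1+\varepsilon)^2\kappa^2\rho^2.\qquad∎$$

Mixtures cannot be avoided when $L$ is unbounded, even for $\Delta=0$. Let $N=2L$ and $\Pi_j=(I+D_j)/2$, where the diagonal matrices $D_j$ hold distinct nonconstant rows of a Sylvester–Hadamard matrix. For any rank-$L$ projector $\Pi$, the view $\mathbb X=\ker\Pi$ has $\psi(\mathbb X,\Pi)=L$. By Bessel's inequality, however, $\psi(\mathbb X,\Pi_j)\le3L/4$ for all but at most eight indices.

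## IV. Methods

In this section, we turn Theorem 2 into an algorithm. We first show how to solve small instances by enumeration. We then solve a bounded number of small random subinstances and let a committee of their solutions assign the views.

### A. Solving GCCA from a Few Views

The next result uses norm-proportional sampling, as in [18], after a change of metric that makes the variance independent of $L$ and $N$.

**Proposition 4.** *For $0<\varepsilon\le1$, there is an integer $g=O((\Delta+1)^3/\varepsilon^2)$ with the following property. Consider at most $q$ views, with dimensions between $L$ and $L+\Delta$ and weights $\beta_k>0$, and let $\Psi(\Pi)=\sum_k\beta_k\psi(\mathbb X_k,\Pi)$. There are indices $k_1,\dots,k_g$ and integers $n_1,\dots,n_g\in[2q]$ such that every rank-$L$ minimizer of $\sum_u(\beta_{k_u}/n_u)\psi(\mathbb X_{k_u},\Pi)$ satisfies $\Psi(\Pi)\le(1+\varepsilon)\min\Psi$.*

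*Proof.* Normalize $\sum_k\beta_k=1$, and let $\Pi^*$ attain $\phi=\min\Psi$. If $\phi=0$, the intersection of all the views has dimension at least $L$. It is then the intersection of at most $\Delta+1$ of them, and we list those, with repetitions.

Let $\phi>0$. Put $\Lambda=\sum_k\beta_kQ_k$, so that $\Psi(\Pi)=\mathrm{tr}(\Lambda\Pi)$. Put $\gamma=\min(\phi,1)$ and $\Omega=\Lambda+\gamma I$. Let $E$ be the spectral projector of $\Lambda$ for the eigenvalues at least $1/2$, and define
$$\nu_k=\|\Omega^{-1/2}(Q_k-E)\Omega^{-1/2}\|,\qquad\nu=\sum_k\beta_k\nu_k.$$
We claim that
$$\nu=O\big((\Delta+1)\sqrt{\phi/\gamma}\big).\tag{9}$$
Since $E$ is a projector nearest to $\Lambda$, (1) gives
$$\sum_k\beta_k\|Q_k-E\|^2\le\sum_k\beta_k\|Q_k-(I-\Pi^*)\|^2\le\Delta+2\phi.$$
If $\phi\ge1$, then $\Omega\succeq I$ and (9) follows.

If $\phi<1$, order the eigenvalues $\lambda_i$ of $\Lambda$ increasingly. Then $\sum_{i\le L}\lambda_i=\phi$ and $\sum_{i>L}(1-\lambda_i)\le\Delta+1$. The numbers $\ell_k=\|Q_k(I-E)\Omega^{-1/2}\|^2$ therefore satisfy
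$$\sum_k\beta_k\ell_k=\sum_{\lambda_i<1/2}\frac{\lambda_i}{\lambda_i+\phi}\le2\Delta+3.$$
Splitting $Q_k-E$ into four blocks along $E$ and $I-E$ gives $\nu_k\le\ell_k+2\sqrt{2\ell_k}+2\|Q_k-E\|$, and (9) follows again.

Next, let $\Pi$ be any rank-$L$ projector, and put $V=\Pi-\Pi^*$ and $\Psi=\Psi(\Pi)\ge\phi$. The triangle inequality and (1) give
$$\|\Lambda^{1/2}V\Lambda^{1/2}\|^2\le4\min(\Psi,\Psi^2),\qquad\|\Lambda^{1/2}V\|^2\le4\Psi,\qquad\|V\|^2\le4\Delta+8\Psi.$$
Considering $\phi<1$ and $\phi\ge1$ separately, we obtain
$$\|\Omega^{1/2}V\Omega^{1/2}\|^2=\|\Lambda^{1/2}V\Lambda^{1/2}\|^2+2\gamma\|\Lambda^{1/2}V\|^2+\gamma^2\|V\|^2\le(4\Delta+20)\Psi^2\gamma/\phi.\tag{10}$$
Also $|\mathrm{tr}(EV)|\le2\Psi$, because $E\preceq2\Lambda$.

Let $n(k)=\lceil q\beta_k(1+\nu_k/\nu)\rceil\in[2q]$, with $0/0=0$. These integers sum to at most $3q$. Draw $g$ independent indices with probabilities $p_k$ proportional to $n(k)$. Let $\hat\Lambda$ and $\hat\beta$ be the sample means of $(\beta_k/p_k)Q_k$ and $\beta_k/p_k$. Then $\hat\Lambda-\Lambda=(\hat\beta-1)E+\Xi$, where $\Xi$ is the centered sample mean of $(\beta_k/p_k)(Q_k-E)$. Since $p_k\ge\beta_k(1+\nu_k/\nu)/3$,
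$$\mathbb E(\hat\beta-1)^2\le3/g,\qquad\mathbb E\|\Omega^{-1/2}\Xi\Omega^{-1/2}\|^2\le3\nu^2/g.$$
By Markov's inequality, some outcome is within three times both bounds. For this outcome, (9) and (10) give, for all $\Pi$ simultaneously,
$$|\mathrm{tr}((\hat\Lambda-\Lambda)V)|=O\big((\Delta+1)^{3/2}g^{-1/2}\big)\Psi\le\frac{\varepsilon}{1+\varepsilon}\Psi$$
for a suitable $g$. Take $n_u=n(k_u)$. A minimizer of the sampled objective has $\mathrm{tr}(\hat\Lambda V)\le0$, so $\Psi-\phi\le\varepsilon\Psi/(1+\varepsilon)$. ∎

### B. Proposed Clustering Algorithm

Assume $\varepsilon\le1/2$. Take $g$ from Proposition 4 and $t$ from Theorem 2, and set
$$a=2gR+1,\qquad s=\lceil(Rt+8a)/\varepsilon\rceil,\qquad q=\lceil K^{1/a}\rceil,\qquad\Gamma=K^{1/(4a)}.$$
A subset of a committee is again a committee. Applying Theorem 2 once for each cluster therefore gives a number $m=m(R,\Delta,\varepsilon)$ such that any $m$ tuples of projectors contain an $s$-set that is a committee for all $R$ coordinates.

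Let $p$ be a positive probability vector on $[K]$. A *candidate* for cluster $r$ is the projector onto the $L_r$ leading eigenvectors of
$$\sum_{u=1}^g\frac{\beta_{k_ur}}{p_{k_u}n_u}P_{k_u},\qquad k_u\in[K],\quad n_u\in[2q],$$
with ties broken by a fixed rule. A *trial* draws $q$ independent indices from $p$ and forms $\hat F(\boldsymbol\Pi)$, the sample mean of $c_k(\boldsymbol\Pi)/p_k$. It then minimizes $\hat F$ over all tuples of candidates built from the sampled views.

The algorithm uses Clarkson's reweighting [19], with a polynomially large multiplier as in [20]. It starts with weights $w_k=1$.

1. For $j=1,\dots,m$:
   - Let $p$ be proportional to $w$. Run $\lceil\log_{1+\varepsilon}(8m)\rceil$ trials, and let $\boldsymbol\Pi^j$ be the result of the trial with the least value.
   - Let $\tau_j$ be the least $\tau\ge0$ with $p\{k:c_k(\boldsymbol\Pi^j)>\tau p_k\}\le1/\Gamma$, and let $\mathcal E_j=\{k:c_k(\boldsymbol\Pi^j)>\tau_jp_k\}$.
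   - Multiply $w_k$ by $\Gamma$ for every $k\in\mathcal E_j$.
2. For every $s$-set $S\subseteq[m]$, let $v_{kr}$ be the $t$-th smallest of the numbers $c_{kr}(\Pi^j_r)$, $j\in S$. Assign each view $k$ to a cluster that minimizes $v_{kr}$, and solve weighted GCCA in each cluster.
3. Return the tuple from step 2 with the least $F$.

The mixtures of Theorem 2 are never computed. They serve only to show that one of the assignments in step 2 is good.

### C. Proof of Theorem 1

Implied constants now depend only on $R$, $\Delta$, and $\varepsilon$. Let $\boldsymbol\Pi^*$ be optimal. If $K$ is bounded in terms of these parameters, we enumerate all tuples of candidates with $q=K$ and uniform $p$. Proposition 4, applied to each cluster of $\boldsymbol\Pi^*$, shows that one of them is $(1+\varepsilon)$-optimal. We may therefore assume that $K$ is large, and in particular that $K\ge2^m$.

*Each round is good outside its exceptional set.* Condition on the earlier rounds, so that $p$ is fixed. Apply Proposition 4 to the clusters that $\boldsymbol\Pi^*$ induces on the sample. This shows that every trial has value at most $(1+\varepsilon)\hat F(\boldsymbol\Pi^*)$. Since $\mathbb E\hat F(\boldsymbol\Pi^*)=F^*$, Markov's inequality shows that the selected trial satisfies
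$$\hat F(\boldsymbol\Pi^j)\le(1+\varepsilon)^2F^*,$$
except with probability $1/(8m)$.

There are at most $(2qK)^{gR}$ tuples of candidates, and each has at most $K+1$ level sets $\{k:c_k>\tau p_k\}$. By Hoeffding's inequality, the sample frequency of a given set falls more than $\varepsilon/\Gamma$ below its probability with probability at most $e^{-2q\varepsilon^2/\Gamma^2}\le e^{-2\varepsilon^2\Gamma^2}$. For large $K$, this happens for no level set and no trial of the round, except with probability $1/(8m)$.

For $\tau<\tau_j$, the level set of $\boldsymbol\Pi^j$ has probability above $1/\Gamma$, so its sample frequency is at least $1-\varepsilon$ times its probability. Integrating over $\tau$ gives
$$\sum_{k\notin\mathcal E_j}c_k(\boldsymbol\Pi^j)\le\int_0^{\tau_j}p\{k:c_k(\boldsymbol\Pi^j)>\tau p_k\}\,d\tau\le\frac{\hat F(\boldsymbol\Pi^j)}{1-\varepsilon}\le\frac{(1+\varepsilon)^2}{1-\varepsilon}F^*.\tag{11}$$
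With probability at least $3/4$, this holds in all $m$ rounds.

*No view is exceptional often.* The total weight at most doubles in each round, so it ends at no more than $2^mK\le K^2=\Gamma^{8a}$. Hence each view belongs to at most $8a$ of the sets $\mathcal E_j$.

*The committee assigns well.* Let $S$ be a committee for all $R$ coordinates, with mixtures $\bar\Pi_r$, and put $v_k=\min_rv_{kr}$. Theorem 2, applied to the $t$ indices with the smallest costs, gives $c_{kr}(\bar\Pi_r)\le(1+\varepsilon)v_{kr}$. GCCA does at least as well as any mixture, so the tuple computed from $S$ has cost at most $(1+\varepsilon)\sum_kv_k$.

For each $k$, at most $Rt$ indices $j\in S$ have $c_k(\boldsymbol\Pi^j)<v_k$. Thus at least $s-Rt-8a\ge(1-\varepsilon)s$ indices satisfy both $c_k(\boldsymbol\Pi^j)\ge v_k$ and $k\notin\mathcal E_j$. Summing (11) over $j\in S$ gives
$$(1-\varepsilon)s\sum_kv_k\le s\,\frac{(1+\varepsilon)^2}{1-\varepsilon}F^*.$$
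The output therefore has cost at most $(1+\varepsilon)^3(1-\varepsilon)^{-2}F^*$. Rescaling $\varepsilon$ gives the stated guarantee.

*Complexity.* A trial examines $O(q^{2gR})$ tuples. Each is formed by thin singular value decompositions and evaluated on the sample in $O(qNM^2)$ operations. A trial thus costs $O(q^aNM^2)=O(KNM^2)$. Evaluating $\boldsymbol\Pi^j$ on all views has the same cost, and $\tau_j$ is found by weighted selection in $O(K)$ operations. Step 2 solves $O(1)$ GCCA problems, each in $O(KN^2M+N^3)$ operations. All constants come from Ramsey numbers and explicit estimates, so $f$ is computable. ∎

## V. Conclusions

In this paper, we showed that the difficulty of fitting the SCoS model is governed by the number of clusters, the accuracy, and the dimension of the individual parts. When these three are fixed, a near-optimal fit costs a constant multiple of one GCCA computation, for shared subspaces of any dimension and for arbitrary data. When any one of them is unrestricted, the problem is NP-hard. Our bound on $f$ is very large, and we have not determined whether a singly exponential bound is possible.
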